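# On the Regret of Sparring with Upper Confidence Bound Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparring is the simplest way to learn from pairwise comparisons: two ordinary bandit algorithms each choose an arm, and the winner of the duel is rewarded. Ailon, Karnin and Joachims (2014) conjectured that its regret is essentially the combined regret of the two algorithms. The known guarantees require algorithms that are robust to adversarial rewards, and do not cover the Upper Confidence Bound (UCB) algorithm. In this paper we determine the regret of Sparring with UCB on every finite instance with a Condorcet winner whose duels are noisy. Almost surely the conjectured bound holds with no overhead: the regret is logarithmic, and its leading constant is that of the two UCB algorithms combined. In expectation it fails on every such instance, and the expected regret after $T$ rounds is
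$$\sqrt T\,\exp\big(-\Theta(\sqrt{\log T})\big).$$
The cause is a rare event on which both algorithms hold identical statistics for a suboptimal arm and lock onto it together. We also show that a random perturbation of order $1/n$, added to the index of an arm played $n$ times, restores the conjectured bound in expectation.

## 1 Introduction

In search, recommendation and other interactive systems, it is easier to learn which of two options a user prefers than to measure the value of either. The dueling bandit problem (Yue et al., 2012; Bengs et al., 2021) is the basic model of online learning from such comparisons.

There are $K\ge2$ arms. In round $s$ the learner selects a pair $(x_s,y_s)$, possibly with $x_s=y_s$. It observes $X_s\in\{-1,1\}$, where $X_s=1$ means that $x_s$ wins. Given the past, $X_s$ has mean $A_{x_sy_s}$, where $A$ is an unknown skew-symmetric matrix. Arm 1 is a *Condorcet winner* if $\Delta_a:=A_{1a}>0$ for every $a\ne1$. The *regret* and the hardness of the instance are
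$$R_T:=\frac12\sum_{s=1}^T(\Delta_{x_s}+\Delta_{y_s}),\qquad H:=\sum_{a\neq1}\frac1{\Delta_a}.$$
The utility-based model of Ailon et al. (2014) is the case $A_{ab}=\mu_a-\mu_b$.

Their Sparring reduction lets one bandit algorithm choose $x_s$ and another choose $y_s$. Each receives reward 1 when its arm wins and 0 otherwise. Sparring outperformed the other methods in their experiments. They conjectured that its regret is asymptotically at most the combined regret of the two algorithms, up to a small overhead. They also asked whether the two algorithms might become stuck together in a suboptimal state (Ailon et al., 2014, Section 5).

The difficulty is that neither algorithm sees i.i.d. rewards. In particular, every arm looks optimal while it is dueling itself. Our goal is to answer both questions for UCB, the algorithm that Ailon et al. use for finitely many arms.

### 1.1 Related Work

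Algorithms designed for dueling bandits attain logarithmic regret, and this order is optimal (Yue et al., 2012; Zoghi et al., 2014; Komiyama et al., 2015).

For Sparring, adversarial bandit algorithms give regret $\tilde O(\sqrt{KT})$ (Ailon et al., 2014; Dudík et al., 2015). The closest earlier results concern Tsallis-INF. Zimmert and Seldin (2021) proved that Sparring with Tsallis-INF has logarithmic regret in the utility-based model. This was extended to Condorcet winners by Saha and Gaillard (2022), and to zero-sum games with a unique pure equilibrium by Ito et al. (2025). These proofs start from a regret bound against an arbitrary opponent, which UCB does not have. Zimmert and Seldin observed almost linear regret for UCB when all means shift together over time, and concluded that it is unsuitable for Sparring. We know of no earlier sublinear upper bound or superlogarithmic lower bound for Sparring with UCB.

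Synchronization of UCB learners has been studied in simultaneous-move games (Shafiei et al., 2009) and in pricing (Hansen et al., 2021; Douglas et al., 2026), mainly with deterministic payoffs. For a single learner, the tails of the regret and its typical behavior are known to differ substantially (Audibert et al., 2009; Fan and Glynn, 2022).

The last step of our lower bound uses a barrier argument: idle indices barely move, so the played arm keeps its lead as long as a random walk avoids a barrier. Praharaj and Khamaru (2025) use this argument to prove that minimax optimal index policies are unstable when arms are tied.

### 1.2 Contributions

Section 2 defines Sparring-UCB and a dithered variant. Section 3 reduces the regret to the last time at which both sides play suboptimal arms. Our main result, Theorem 1, gives upper and lower bounds on the expected regret that match up to the constant in front of $\sqrt{\log T}$. Theorem 2 shows that the conjectured bound nevertheless holds almost surely. Theorem 3 shows that it holds in expectation after dithering. No transitivity among the suboptimal arms is needed.

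## 2 The Sparring-UCB Family of Algorithms

We call the two bandit algorithms *side 1* and *side 2*. Let $n^i_a(s)$ be the number of times side $i$ has played arm $a$ before round $s$. Let the *score* $S^i_a(s)$ be its wins minus its losses in those rounds.

The UCB algorithm of Ailon et al. (2014) adds $\sqrt{(\alpha+2)\log s/(2n)}$ to the empirical win rate. The choice $\alpha=2$ is UCB-1 (Auer et al., 2002). We work on the $\pm1$ scale and allow a small offset:
$$U^i_a(s):=\frac{S^i_a(s)+v^i_{a,n}}{n}+\beta\sqrt{\frac{\log s}{n}},\qquad n=n^i_a(s),\quad \beta:=\sqrt{2(\alpha+2)}.\tag{1}$$
The index is $+\infty$ when $n=0$. We call the numbers $v^i_{a,n}\in[0,\frac12]$ *dithers*.

> **Algorithm 1.** For $s=1,2,\dots$:
> 1. Select $x_s\in\arg\max_aU^1_a(s)$ and $y_s\in\arg\max_aU^2_a(s)$.
> 2. Observe $X_s$. Add $X_s$ to $S^1_{x_s}$ and $-X_s$ to $S^2_{y_s}$, and update the counts.

| Algorithm | Dithers |
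|---|---|
| **Sparring-UCB** (the original method) | all zero |
| **Dithered Sparring-UCB** | i.i.d. uniform on $[0,\frac12]$ |

We construct the process from independent *stacks*. Each ordered pair $(a,b)$ has an i.i.d. sequence of outcomes, and its $k$-th duel reads the $k$-th entry. Let $\mathcal F_s$ be generated by the dithers and the outcomes before round $s$. At a stopping time, the unread entries are again i.i.d. and independent of the past.

## 3 Regret of Sparring via Settling Times

**Definition 1.** A round is *calm* if both sides play arm 1. It is a *probe* by side $i$ if only side $i$ plays a suboptimal arm. It is a *collision* if both sides do. We write $N(s)$ for the number of non-calm rounds before $s$.

**Definition 2.** An almost surely finite random time $\tau$ is a *settling time* if, for some constants $\kappa,C>0$, no round $s\ge\tau$ is a collision and
$$n^i_1(s)\ge\kappa s,\qquad 0<U^i_1(s)\le C\sqrt{\log s/s}\qquad\text{for } i=1,2\text{ and all } s\ge\tau.$$

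After such a time, suboptimal arms only duel arm 1, so their rewards are i.i.d. This yields the following lemma, proved in Appendix D.

**Lemma 1.** *If $\tau$ is a settling time, then $R_T/\log T\to\beta^2H$ almost surely. Moreover, for every $\eta>0$,*
$$\mathbb ER_T\le(1+\eta)\beta^2H\log T+C_\eta\big(1+\mathbb E\min\{\tau,T\}\big).$$

### Why Can One Collision Be Expensive?

Informally, a suboptimal arm is played while $S+\beta\sqrt{n\log s}$ is positive. Against arm 1, its score falls quickly and the probe ends. Against itself, its score has no drift, while the bonus term keeps growing with $n$. One collision near time $t$ can therefore start a run of nearly $t$ collisions.

For this to happen, both sides must explore at nearly the same moment. Scores and counts are integers, so there is an inverse polylogarithmic chance that the two sides hold exactly the same statistics for a suboptimal arm. The main remaining requirement is that the random walk of calm outcomes be near zero at a prescribed time. This has probability of order $t^{-1/2}$.

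## 4 Regret of Sparring-UCB and Its Dithered Variant

**Assumption A.**

- **(A1)** $0<\Delta_a<1$ for every $a\ne1$.
- **(A2)** $\alpha>0$, and each side breaks ties by a fixed order of the arms.

Assumption (A1) says that arm 1 is a Condorcet winner and that its duels are noisy. The range of $\alpha$ in (A2) is that of Ailon et al. (2014), and is equivalent to $\beta>2$.

> **Theorem 1.** *Under Assumption A there are constants $0<c\le C$, depending on $A$ and $\alpha$, such that Sparring-UCB satisfies*
> $$\sqrt T\,e^{-C\sqrt{\log T}}\;\le\;\mathbb ER_T\;\le\;\sqrt T\,e^{-c\sqrt{\log T}}$$
> *for all sufficiently large $T$.*

Thus the two algorithms can become stuck together, and the expected overhead is polynomial on every instance. Typical runs behave very differently.

> **Theorem 2.** *Under Assumption A, both variants almost surely have finitely many collisions, and*
> $$R_T/\log T\to2(\alpha+2)H\qquad\text{almost surely.}$$

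A single UCB algorithm whose opponent always plays arm 1 faces Bernoulli arms with gaps $\Delta_a/2$. Its regret is asymptotic to $(\alpha+2)H\log T$. The constant in Theorem 2 is exactly that of two such algorithms combined.

> **Theorem 3.** *Under Assumption A, Dithered Sparring-UCB satisfies* $\;\mathbb ER_T/\log T\to2(\alpha+2)H$.

## 5 Proof of Theorems 1–3

The proof has two parts.

- **(a)** We construct a settling time and bound its tail. By Lemma 1, this gives Theorems 2 and 3 and the upper bound in Theorem 1.
- **(b)** We exhibit an event that forces a long run of collisions. This gives the lower bound.

Throughout, $c$ and $C$ are positive constants that may change from line to line. They depend only on $A$ and $\alpha$, and never on the dithers. The same holds for the constants in $O(\cdot)$, $\Theta(\cdot)$ and $\asymp$. All statements are for sufficiently large $t$ or $T$.

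### 5.1 The tail of the settling time

Fix an arbitrary deterministic array of dithers. Let $t$ be a power of two and put $L:=\log t$. Since $\beta>2$, we can fix $\beta_0\in(\sqrt2,\beta/\sqrt2)$. A round $s\le2t$ is *regular* if the following hold.

- **(R1)** $S^i_1(u)\ge-\beta_0\sqrt{n^i_1(u)L}$ for $i=1,2$ and all $u\le s$.
- **(R2)** For all $(a,b)$ and $k$, any $k$ consecutive entries of stack $(a,b)$ read before round $s$ have a sum within $3\sqrt{kL}$ of $kA_{ab}$.
- **(R3)** Along any $\lceil L^8\rceil$ consecutive entries of stack $(1,1)$ read before round $s$, the partial sums have range greater than $L^3$.

Regularity of $s$ is $\mathcal F_s$-measurable, and it implies regularity of all earlier rounds.

**Lemma 2.** *There are constants $\delta,\kappa>0$ such that round $2t$ is regular with probability at least $1-t^{-1-\delta}$, and every regular $s\in[t/L,2t]$ satisfies*
$$n^i_1(s)\ge\kappa s,\qquad0<U^i_1(s)\le C\sqrt{L/s},\qquad\#\{\text{probes before }s\}\le C\sqrt{sL}.$$

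Put $I:=[\kappa t/2,2t]$. Define the *margins* and the *width* by
$$D^i_a(s):=n^i_1(s)\big(U^i_1(s)-U^i_a(s)\big),\qquad r(s):=\min_{a\ne1}D^1_a(s)+\min_{b\ne1}D^2_b(s).$$
At a calm round all margins are nonnegative. A calm round is *narrow* if $r(s)\le L^2$.

An arm is *light* if its count is at most $L^{13}$. The index of a light arm lies on one of at most $CL^{26}$ deterministic *light curves*
$$\gamma(s)=\frac{S+v^i_{a,n}}n+\beta\sqrt{\frac{\log s}n},\qquad|S|\le n\le L^{13}.$$
A round $s$ is *clear* if $|\gamma(s)|>L^{-40}$ for every light curve. We now define:

- $\sigma$, the first clear round $s\le t$ such that $s-\lceil2L^8\rceil,\dots,s$ are all calm and lie in $I$;
- $\theta$, the first collision after $\sigma$;
- $Q$, the number of regular narrow rounds in $[\sigma,\theta)$, with $Q=0$ if $\sigma$ does not exist;
- $\mathcal B_t$, the event that round $2t$ is not regular or that $\theta\le2t$.

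**Lemma 3.** *If round $2t$ is regular, then $\sigma$ exists. Outside $\mathcal B_t$ there is no collision in $[t,2t]$, and*
$$\sqrt{N(2t)}\le\sqrt{N(t)}+C\sqrt L.\tag{2}$$

The next two lemmas say that a narrow round seldom leads to a collision, and that narrow rounds are rare.

**Lemma 4.** $\;\mathbb P(\mathcal B_t)\le t^{-1-\delta}+e^{-c\sqrt L}\,\mathbb EQ$.

**Lemma 5.** $\;\mathbb EQ\le L^{O(1)}\,t^{-1/2}\,\mathbb E\sqrt{N(t)}$.

Let $f(t):=\mathbb E\sqrt{N(t)}$. The factor $e^{-c\sqrt L}$ absorbs any fixed power of $L$, so Lemmas 3–5 give
$$f(2t)\le f(t)+C\sqrt L+\sqrt{2t}\,\mathbb P(\mathcal B_t)\le\big(1+e^{-c\sqrt L}\big)f(t)+C\sqrt L.$$
Since $\sum_ke^{-c\sqrt k}<\infty$, iteration and monotonicity yield
$$\mathbb E\sqrt{N(x)}\le C(\log x)^{3/2}\qquad\text{for all }x\ge2.\tag{3}$$
Substituting back, we obtain $\mathbb P(\mathcal B_t)\le t^{-1/2}e^{-c\sqrt L}$.

Fix a large power of two $t_0$. Let $\tau$ be the least power of two $t\ge t_0$ such that none of $\mathcal B_t,\mathcal B_{2t},\mathcal B_{4t},\dots$ occurs. A union bound gives
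$$\mathbb P(\tau>x)\le x^{-1/2}e^{-c\sqrt{\log x}}\qquad\text{for large }x.\tag{4}$$
By Lemmas 2 and 3, $\tau$ is a settling time. Since the dithers were arbitrary, Lemma 1 proves Theorem 2. Integrating (4) over $[0,T]$ and applying Lemma 1 proves the upper bound in Theorem 1.

Random dithers make narrow rounds much rarer.

**Lemma 6.** *With i.i.d. uniform dithers, $\mathbb EQ\le L^{O(1)}/t$.*

Applying Lemma 4 conditionally on the dithers now gives $\mathbb P(\mathcal B_t)\le t^{-1}e^{-c\sqrt L}$. Summing over powers of two, $\mathbb E\tau\le t_0+\sum_{t\ge t_0}2t\,\mathbb P(\mathcal B_t)<\infty$. Lemma 1 gives $\limsup\mathbb ER_T/\log T\le\beta^2H$. Theorem 2 and Fatou's lemma give the reverse inequality, which proves Theorem 3.

We prove Lemma 2 in Appendix A and Lemmas 3–6 in Appendix B.

### 5.2 A long run of collisions

Now all dithers are zero and $L:=\log T$. Define the *level* of a count–score pair $(n,S)$ by
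$$\lambda(n,S):=\frac{\max\{-S,0\}^2}{\beta^2n}.$$
An arm with these statistics has index
$$U(s)\ge\beta\,\frac{\sqrt{\log s}-\sqrt{\lambda(n,S)}}{\sqrt n},\qquad\text{with equality if }S\le0.\tag{5}$$

**Lemma 7.** *There is a deterministic pair $(n^*,S^*)$ with $n^*\asymp L$ whose level $\lambda^*$ satisfies $t^*:=e^{\lambda^*}\in[T/8,T/4]$, and which has the following property. Put $m:=t^*/L^3$ and $t_1:=\lfloor t^*-m\rfloor$. With probability at least $L^{-6}$, at round $t_1$:*

1. *arm 2 has statistics $(n^*,S^*)$ on both sides;*
2. *on both sides, every arm $a\ge3$ has count at most $CL$ and level at least $\lambda^*+cL^{-2}$;*
3. *$|S^1_1|\le2\sqrt m$.*

**Lemma 8.** *Condition on any history as in Lemma 7. There is a round $t_2\in[t^*,t^*+m/4]$ such that, with probability at least $T^{-1/2}e^{-C\sqrt L}$, all rounds in $[t_1,t_2]$ are calm and*
$$D^i_2(t_2)\asymp\sqrt L,\qquad|S^i_1(t_2)|\le CL\qquad(i=1,2).$$

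**Lemma 9.** *Condition on any history as in Lemma 8. With probability at least $e^{-C\sqrt L}$, the pair $(2,2)$ is played at least $\lfloor m/2\rfloor$ times before round $T$.*

We prove these lemmas in Appendix C. Together they give
$$\mathbb ER_T\ge\Delta_2\lfloor m/2\rfloor\cdot L^{-6}\cdot T^{-1/2}e^{-C\sqrt L}\ge\sqrt T\,e^{-C'\sqrt L}.$$
This completes the proof of Theorem 1. ∎

## 6 Discussion

For UCB on finitely many arms, the bound conjectured by Ailon et al. (2014) holds almost surely and fails in expectation. The failure comes from exact coincidences between the statistics of the two sides, and a perturbation smaller than one observation removes it.

Our results are asymptotic and do not contradict the good empirical performance of Sparring. For $K=2$, a heuristic calculation that we have not made rigorous suggests that the constant in front of $\sqrt{\log T}$ is at least $2\pi$. The polynomial term would then be invisible at any practical horizon. Determining this constant remains open, as do the cases of several optimal arms and of unequal exploration parameters.

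## Appendix A. Structure of Regular Rounds

We use the maximal Azuma–Hoeffding inequality and three standard facts about simple random walk $(W_k)$.

- **(W1)** $\max_x\mathbb P(W_k=x)\le Ck^{-1/2}$, and the same holds for any fixed nondegenerate bias. Also, $\mathbb P(|W_k-x|\le1)\ge ck^{-1/2}$ for large $k$ and $|x|\le4\sqrt k$.
- **(W2)** $\mathbb P(\max_{j\le k}|W_j|\le w)\le Ce^{-ck/w^2}$ for $w\ge1$.
- **(W3)** Let $w$ be large and $k\ge w^2$. With probability at least $e^{-Ck/w^2}$, a walk started in $[-w/2,w/2]$ stays in $[-w,w]$ for $k$ steps and ends in $[-w/4,w/4]$.

The first is the local limit theorem. The other two follow from Donsker's theorem applied to consecutive blocks of length of order $w^2$. In Appendices A and B, $L=\log t$.

### Proof of Lemma 2

Every outcome of arm 1 has nonnegative conditional mean. Fix $q\in(1,\beta_0^2/2)$ and apply the maximal inequality on each block of counts $[q^k,q^{k+1})$. This shows that (R1) fails with probability at most $CL\,t^{-\beta_0^2/(2q)}$. By Hoeffding's inequality, (R2) fails with probability at most $Ct^2t^{-9/2}$. By (W2), (R3) fails with probability at most $Cte^{-cL^2}$. This proves the first claim.

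Let $s\ge t/L$ be regular. For $\sqrt t\le u\le s$, (R1) gives
$$U^i_1(u)\ge\big(\beta/\sqrt2-\beta_0\big)\sqrt{L/n^i_1(u)}>0.\tag{6}$$
An arm last played at such a round $u$ had positive index there, so its score at $s$ is at least $-C\sqrt{sL}$. Any other arm has score at least $-\sqrt t\ge-\sqrt{sL}$. The $2K$ scores sum to zero, and hence
$$|S^i_a(s)|\le C\sqrt{sL}\qquad\text{for all }i,a.$$

The most played arm of side $i$ has count at least $(s-1)/K$. Its last play was after round $\sqrt t$, and its index at that play was at most $C\sqrt{L/s}$. Comparison with (6) gives $n^i_1(s)\ge\kappa s$. The upper bound on $U^i_1(s)$ follows.

Finally, $S^1_1+S^2_1$ is the net score of arm 1 in all probes. If there have been $p$ probes, (R2) bounds this below by $cp-C\sqrt{pL}$. Hence $p\le C\sqrt{sL}$. ∎

### Barriers and leads

In the rest of this appendix, all rounds are regular and lie in $I$. Thus $n^i_1\asymp t$ and $0<U^i_1\le C\sqrt{L/t}$. We write $v$ for the current dither of the arm in question. For $a\ne1$,
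$$D^i_a=S^i_1+v-B^i_a,\qquad\text{where}\quad B^i_a:=n^i_1U^i_a-\beta\sqrt{n^i_1\log s}$$
is the *barrier*. If side $i$ does not play $a$ in round $s$, direct computation gives
$$B^i_a(s+1)-B^i_a(s)=U^i_a(s)\,\mathbf 1\{\text{side }i\text{ plays arm }1\}+\Theta\big((n^i_aL)^{-1/2}\big)+O\big(\sqrt{L/t}\big),\tag{7}$$
where the middle term is positive. When side $i$ plays arm 1 we have $U^i_a\le U^i_1$. So the increment is at most $\varepsilon(n^i_a)$, where
$$\varepsilon(n):=C(nL)^{-1/2}+C\sqrt{L/t}.$$
At a calm round, $-1+\beta\sqrt{\log s/n^i_a}\le U^i_a\le1$. Hence $n^i_a\ge cL$ and $\varepsilon(n^i_a)\le C/L$ from that round on.

We also use the *lead*
$$G^i_a:=n^i_a(U^i_a-U^i_1)=S^i_a+v+\beta\sqrt{n^i_a\log s}-n^i_aU^i_1.\tag{8}$$
It is nonnegative when side $i$ plays $a$, and nonpositive when side $i$ plays arm 1. While side $i$ does not play arm 1, the term $n^i_aU^i_1$ grows by at most $C\sqrt{L/t}$ per round.

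**Lemma 10.**

**(a)** *A calm round is never followed directly by a collision. A probe by one side is never followed directly by a probe by the other.*

**(b)** *If $s$ is calm and $[s,s+k)$ contains no collision, then the number of probes in $[s,s+k)$ is at most*
$$C\big(L+\sqrt{LkN(s)/t}\big)\le C\big(L+\sqrt{Lk}\big).$$
*In particular, a run of probes that follows a calm round has length at most $CL$.*

**(c)** *Let $u\le s$ be calm rounds with no collision between them, and let $a,b$ attain the minima in $r(s)$. Put*
$$w:=\tfrac12+(s-u)\max\{\varepsilon(n^1_a(u)),\varepsilon(n^2_b(u))\}.$$
*For a calm round $u'\in[u,s]$, let $W(u',s)$ be the net score of side 1 in the calm rounds of $[u',s)$. Then*
$$r(u')\le r(s)+2w,\qquad|W(u',s)|\le r(s)+w.$$

**(d)** *At a narrow round $s\in[\sigma,\theta)$, both minimizing arms have index in $[-CL^2/t,\,C\sqrt{L/t}]$, and at least one of them is light. In particular, $\sigma$ is not narrow.*

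*Proof.* (a) If a side wins with arm 1, its margins increase by at least $\frac12-o(1)$, so it plays arm 1 again. If it wins with $a\ne1$, then $G^i_a$ increases by at least $\frac12-o(1)$, so it does not play arm 1 next. Each forbidden transition would require the winner to violate one of these rules.

(b) Fix a side $i$ and an arm $a\neq1$ that it plays in the window, last at round $u$. Let $j$ be the number of its plays in $[s,u)$, and put $n:=n^i_a(s)\le N(s)$.

By (R2), $n^i_1U^i_1$ falls by at most $C\sqrt{kL}$ between $s$ and $u$. Therefore
$$U^i_1(s)-U^i_1(u)\le C\sqrt{kL}/t+Ck\sqrt{L/t}\,/t\le C\sqrt{kL}/t.$$
Using $G^i_a(s)\le0\le G^i_a(u)$, (R2) and $U^i_1(u)>0$, we obtain
$$0\le-\Delta_aj+C\sqrt{jL}+\tfrac12+C\sqrt n\,k/t+Cn\sqrt{kL}/t.$$
Since $n,k\le2t$, the last two terms are at most $C\sqrt{Lkn/t}$. Solving for $j$ and summing over $(i,a)$ proves the claim.

(c) Consider a maximal run of probes in $(u,s)$. By (a), a single side $i$ makes all of them. Let $e$ be the calm round after the run. Let $a'$ be any arm that side $i$ plays in the run, first at round $p$.

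Then $G^i_{a'}(p)\ge0\ge G^i_{a'}(e)$. By (8) and (b), the score of $a'$ increases during the run by at most $\frac12+CL\sqrt{L/t}<1$. Scores are integers, so it does not increase. Hence the opposing arm 1 has nonnegative net score in the run.

Also $D^i_{a'}(p)\le0\le D^i_{a'}(e)$, and side $i$ does not play arm 1 in the run. Hence $B^i_{a'}(e)\le B^i_{a'}(p)$. All other barrier increments are bounded by (7). Summing over $[u',s)$ gives
$$D^1_a(s)\ge D^1_a(u')+W(u',s)-w,\qquad D^2_b(s)\ge D^2_b(u')-W(u',s)-w.$$
Adding these proves the first inequality. The second follows because margins are nonnegative at calm rounds.

(d) The index bounds follow from $0\le D\le L^2$ and Lemma 2. Let $u$ be the first calm round with $u\ge s-2L^8$. By the definition of $\sigma$ and by (b), $[u,s)$ has no collision and at least $\lceil L^8\rceil$ calm rounds.

If neither minimizing arm is light at $s$, both have count at least $L^{13}/2$ at $u$. Then $w\le CL$ in (c). So the calm partial sums have range at most $2(L^2+CL)$, which contradicts (R3).

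It follows that some light curve satisfies $|\gamma(s)|\le C\sqrt{L/t}$, so $s$ is not clear. In particular $s\ne\sigma$. ∎

## Appendix B. Proofs of the Upper Bound Lemmas

### Proof of Lemma 3

By Lemma 2, $[\kappa t/2,t]$ contains at least $\kappa t/3$ calm rounds. By Lemma 10(a), each maximal calm run except the last is followed by a probe. So there are at most $C\sqrt{tL}$ such runs. Hence all but $o(t)$ of these calm rounds are preceded by $\lceil2L^8\rceil$ calm rounds in $I$.

Each light curve has derivative at least $cL^{-7}/t$ on $I$. So at most $CL^{26}\cdot tL^{-33}=o(t)$ rounds of $I$ fail to be clear. Thus $\sigma$ exists.

Outside $\mathcal B_t$ there is no collision in $[\sigma,2t]$. Lemma 10(b) gives $N(2t)\le N(\sigma)+C(L+\sqrt{LN(\sigma)})$, which implies (2). ∎

### Proof of Lemma 4

Suppose that round $2t$ is regular and $\theta\le2t$. Let $s\ge\sigma$ be the last calm round before $\theta$. By Lemma 10, the rounds in $(s,\theta)$ form a nonempty run of at most $CL$ probes by one side, say side 1. Let $M$ be the net score of side 2 in this run.

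Some $a$ has $D^1_a(s+1)\le0$, and so $D^1_a(s)\le2$. Some $b$ has $D^2_b(\theta)\le0$. Since $\varepsilon\le C/L$, we also have $D^2_b(\theta)\ge D^2_b(s)+M-C$. Therefore
$$r(s)\le C-M.$$
By (R2), $M\ge-CL$. Thus $s$ is narrow, and it is counted by $Q$.

*Case 1: $r(s)>\sqrt L$.* The net score of arm 1 in the probes after $s$ then falls below $C-\sqrt L$ at some time. Arm 1 wins each probe with probability at least $\frac12(1+\min_{a\ne1}\Delta_a)$. For each fixed $s$, the gambler's ruin bound shows that this event has probability at most $e^{-c\sqrt L}$ given $\mathcal F_s$.

*Case 2: $r(s)\le\sqrt L$.* Let $u$ be the first calm round with $u\ge\max\{\sigma,s-L^{3/2}\}$. Lemma 10(c) applies with $w\le C\sqrt L$. So $u$ is narrow, and it is counted by $Q$.

By Lemma 10(d), $u\ne\sigma$. Lemma 10(b) then shows that $[u,s)$ contains at least $L^{3/2}/2$ calm rounds. By Lemma 10(c), the walk formed by the entries of stack $(1,1)$ that are unread at $u$ stays within $C\sqrt L$ of zero for that many steps. For each fixed $u$, (W2) shows that this event has probability at most $e^{-c\sqrt L}$ given $\mathcal F_u$.

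In both cases, a round counted by $Q$ is followed by an event of conditional probability at most $e^{-c\sqrt L}$. Whether a round $u$ is counted is $\mathcal F_u$-measurable. A union bound over rounds and Lemma 2 finish the proof. ∎

### Proof of Lemma 5

By Lemma 10(d) and symmetry, we may fix arms $a,b$ and a light curve $\gamma$ of arm $a$ on side 1, at the cost of a factor $L^{O(1)}$. It suffices to count the rounds $s$ counted by $Q$ at which $a,b$ are minimizing and arm $a$ lies on $\gamma$. Put
$$h:=L^3+\frac{t}{N(\sigma)L^{50}},\qquad d(u):=n^1_1(u)\big(U^1_1(u)-\gamma(u)\big).$$
Let $\rho$ be the first calm round at or after $\sigma$ with $d(\rho)\le h$. This is a stopping time.

*Step 1: the position of $s$.* Let $s$ be one of the rounds being counted. Since $0\le d(s)\le L^2$, we have $\rho\le s$. The curve $\gamma$ is increasing, $\gamma(s)\le C\sqrt{L/t}$, and $\sigma$ is clear. Hence $\gamma(\sigma)<-L^{-40}$ and $d(\sigma)\ge ctL^{-40}>h$.

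Formula (7) holds with $\gamma$ in place of $U^1_a$, and $|\gamma|\le1$ on $[\sigma,s]$. So $d$ changes by at most $C$ per round. Consecutive calm rounds are at most $CL$ apart, which gives $d(\rho)\ge h-CL$. Therefore $k:=s-\rho\ge ch$. By Lemma 10(b), at least $ch$ rounds of $[\rho,s)$ are calm.

On $[\rho,s]$ we have $\gamma\ge\gamma(\rho)\ge-Ch/t\ge-CL^{-50}$. By (7), the barrier of $\gamma$ rises by at least $cL^{-7}$ per round. By (R2) and Lemma 10(b),
$$0\le d(s)\le h+C\big(L+\sqrt{Lk}\big)-cL^{-7}k.$$
Hence $k\le L^{13}h$. Lemma 10(b) also gives $N(\rho)\le\min\{2t,\,CLN(\sigma)\}$, so $hN(\rho)/t\le CL^3$. One more application of Lemma 10(b) shows that $[\rho,s)$ contains at most $L^9$ probes.

*Step 2: anti-concentration.* Condition on $\mathcal F_\rho$, with $\rho$ regular. Let $W$ be the walk formed by the unread entries of stack $(1,1)$, and let $j$ be the number of calm rounds in $[\rho,s)$. Define the *record* of $s$ to be the number of duels and the net score of each probe pair in $[\rho,s)$. By Step 1, there are $L^{O(1)}$ possible records.

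Fix a record that leaves arm $a$ light. The time $s$, all counts, the barriers and $S^1_1+S^2_1$ are then determined by $j$. In particular,
$$D^1_a(s)=\phi(j)+W_j,\qquad D^2_b(s)=\psi(j)-W_j$$
for deterministic functions $\phi$ and $\psi$.

By Step 1 and Lemma 10(d), we may restrict to those $j\ge ch$ for which $s\le2t$ and the indices of $a$ and $b$ are at least $-CL^2/t$. These values of $j$ form an interval. On it, the computation (7) shows that increasing $j$ by one increases $B^1_a+B^2_b$ by at least $cL^{-7}$. The dithers of arm 1 contribute a number in $[0,1]$ to $\phi+\psi$. Hence at most $CL^9$ values of $j$ satisfy $0\le\phi(j)+\psi(j)\le L^2$.

For each such $j$, a narrow round requires $0\le\phi(j)+W_j\le L^2$. By (W1), this has probability at most $CL^2h^{-1/2}$. Distinct rounds $s$ have distinct values of $j$. The conditional expected count is therefore at most
$$L^{O(1)}h^{-1/2}\le L^{O(1)}\sqrt{N(\sigma)/t}.$$
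Taking expectations and using $N(\sigma)\le N(t)$ completes the proof. ∎

### Proof of Lemma 6

*Step 1: one margin is seldom small.* Fix any deterministic dithers. Let $P$ be the number of regular probes in $I$, and let $t'$ be the largest power of two not exceeding $\kappa t/2$.

If $\tau\le t'$, then $O(1)$ applications of (2) give $P\le C\sqrt{LN(2t)}$. By (4), the opposite case has probability at most $Ct^{-1/2}$, and in that case Lemma 2 gives $P\le C\sqrt{tL}$. Together with (3), this yields $\mathbb EP\le CL^2$.

Let $\mathcal R$ be the set of regular calm rounds in $I$ with $\min_bD^2_b\le L^2$, and put $k:=\lceil L^4\rceil$. Let $s\in\mathcal R$. With conditional probability at least $c$, the next $k$ entries of stack $(1,1)$ give side 2 a net loss of at least $2L^2$.

Suppose this happens and $s+k$ is regular. If $s,\dots,s+k$ were all calm, then by (7) the relevant barrier would fall by only $o(1)$. Its margin at $s+k$ would be negative, a contradiction. By Lemma 10(a), there is therefore a regular probe in $(s,s+k]$.

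Each probe arises in this way from at most $k$ rounds $s$. At most $k$ regular rounds $s$ have $s+k$ irregular or beyond $2t$. Thus $c\,\mathbb E|\mathcal R|\le k(1+\mathbb EP)$, and so $\mathbb E|\mathcal R|\le CL^6$ uniformly in the dithers.

*Step 2: the other margin is seldom small at the same time.* Now let the dithers be random. By Lemma 10(d) and symmetry, we may fix an arm $a$ and a count $n\le L^{13}$, at the cost of a factor $L^{O(1)}$. It suffices to count the rounds $s$ counted by $Q$ at which arm $a$ of side 1 is minimizing and has count $n$.

Run a copy of the process with the same stacks and dithers, except that $v:=v^1_{a,n}$ is replaced by 0. The copy is independent of $v$. Lowering the index of an arm that is not chosen changes no decision. Hence the two processes take the same actions up to and including any round $s$ being counted.

Such a round therefore belongs to the set $\mathcal R$ of the copy. If $\tilde D^1_a$ denotes the margin in the copy, it also satisfies
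$$0\le\tilde D^1_a(s)-v\,n^1_1(s)/n\le L^2.$$
This confines $v$ to an interval of length at most $CL^{15}/t$ that is determined by the copy. The expected count is at most $CL^{15}t^{-1}\,\mathbb E|\mathcal R|\le L^{O(1)}/t$. ∎

## Appendix C. Proofs of the Lower Bound Lemmas

In this appendix $L=\log T$ and all dithers are zero. The number $\beta^2\lambda(n,S)$ is rational with denominator $n$. Consequently,
$$\text{two levels with counts at most }CL\text{ are equal or differ by at least }cL^{-2}.\tag{9}$$

### Proof of Lemma 7

Let $T_0:=\lceil L^{20}\rceil$. By (3), $N(T_0)\le L^{1/3}$ with probability at least $\frac12$. Condition on such a history.

For each side and each arm $a\ne1$, form a *path* of count–score pairs. It starts from the arm's statistics at $T_0$ and continues with the unread entries of its stack against arm 1. These paths are independent walks with drifts $-\Delta_a$. They are also independent of the walk $W$ formed by the unread entries of stack $(1,1)$.

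*Arm 2.* Compare the two paths of arm 2 at equal counts $n\ge\lceil L^{1/3}\rceil$. Their difference is even and is initially $O(L^{1/3})$. It performs a nondegenerate symmetric walk with steps $0,\pm2$. So the paths meet at some count $n\le L$ with probability $1-o(1)$. Until then their levels are at most $L/\beta^2<L-2$.

After meeting, the paths are conditionally i.i.d. For a large constant $C_1$, each first exceeds level $L-2$ at a count of at most $C_1L$, with probability $1-o(1)$. There are $O(L^2)$ pairs with such a count. By the Cauchy–Schwarz inequality, the two paths first exceed level $L-2$ at the same such pair with probability at least $cL^{-2}$.

Hence there is a deterministic pair $(n^*,S^*)$ for which everything so far happens with probability at least $cL^{-4}$. One step raises a level by at most $2/\beta^2<\frac12$. So $L-2<\lambda^*<L-\frac32$, which gives $t^*\in[T/8,T/4]$. Also $\beta^2\lambda^*\le n^*\le C_1L$.

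*Other arms.* Let $a\ge3$. With probability $1-o(1)$, its path satisfies $|S+\Delta_an|\le n^{2/3}$ for all $n\ge L$. It then exceeds level $\lambda^*$ by count $CL$.

If a pair $(n,S)$ has level exactly $\lambda^*$, then $n\ge L$ and $nn^*$ is a perfect square. So $n=n_0j^2$ for an integer $j$, where $n_0$ is the square-free part of $n^*$. On the event above, $\sqrt n$ must also lie within $CL^{1/6}$ of $\beta\sqrt{\lambda^*}/\Delta_a$. This leaves $O(L^{1/6})$ pairs. By (W1), each is visited with probability $O(L^{-1/2})$. So with probability $1-o(1)$, none of these paths ever has level exactly $\lambda^*$.

*Conclusion.* By the local limit theorem, $|W_{t_1}|\le\sqrt m$ with probability at least $cL^{-3/2}$. By conditional independence, all the events above hold together with probability at least $cL^{-11/2}$. By (4), $\mathbb P(\tau>T_0)\le L^{-10}$. So with probability at least $L^{-6}$, they hold and $\tau\le T_0$.

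On this event there are no collisions from round $T_0$ on, so each suboptimal arm moves along its path. By (5), an arm of level at least $\lambda^*$ has negative index before $t^*$, and it is not played. So all suboptimal counts at $t_1$ are at most $CL$.

In particular, some round in $[t_1-CL,t_1]$ is calm. At that round, by (5) and (9), an arm of level below $\lambda^*$ would have index at least $cL^{-3}>U^i_1$, which is impossible. Hence at $t_1$ each suboptimal arm sits at the first pair on its path with level at least $\lambda^*$.

This proves claim 1 and, with (9), claim 2. Finally, $S^1_1(t_1)=W_{t_1}+O(T_0)$, which proves claim 3. ∎

### Proof of Lemma 8

Let $\gamma(s):=\beta(\sqrt{\log s}-\sqrt{\lambda^*})/\sqrt{n^*}$ be the common index of arm 2. On $[t_1,t^*+m]$ we have $|\gamma|\le CL^{-4}$. By (5), the idle arms $a\ge3$ have index at most $-cL^{-3}$ on this interval. They therefore play no role.

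The quantity $z:=\frac12(S^1_1+S^2_1)$ is $O(L)$, and it is constant during calm rounds. During those rounds, $y:=\frac12(S^1_1-S^2_1)$ performs a simple random walk, and $|y(t_1)|\le3\sqrt m$. Since $n^i_1(s)=s-O(L)$, as long as play is calm we have
$$D^1_2=g+y+o(1),\qquad D^2_2=g-y+o(1),\qquad g(s):=z+\beta\sqrt{s\log s}-s\gamma(s).$$
On the interval above, $-g'\asymp1/L$, and $g(t^*)\asymp\sqrt{TL}$. So $g$ vanishes at a point $s^*$ with $s^*-t^*\asymp L\sqrt{TL}$, and $g(s)\asymp(s^*-s)/L$ for $s<s^*$.

Put $u_j:=2^jL^{3/2}$, $s_j:=\lfloor s^*-u_j\rfloor$ and $t_2:=s_0$. Let $y$ be driven by stack $(1,1)$. All conclusions of the lemma hold on the event
$$|y(s)|\le g(s)/2\qquad\text{for all }s\in[t_1,t_2].\tag{10}$$

Let $J$ be the least index with $u_J\ge L^4$. Since $s_J-t_1\sim m$, (W1) gives $\mathbb P(|y(s_J)|\le1)\ge cm^{-1/2}$. If this holds and (10) fails at a round $s_J-k$, then
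$$|y(s_J-k)-y(s_J)|\ge c(k+L^4)/L.$$
By Hoeffding's inequality, the probability that this happens for some $k$ is at most $2Te^{-cL^2}=o(m^{-1/2})$.

For $j=J-1,\dots,0$, apply (W3) on $[s_{j+1},s_j]$ with
$$w_j:=c_2\min\{u_j/L,\sqrt{u_j}\}.$$
Here $c_2$ is small enough that $w_j\le g(s_j)/2$ and $w_j^2\le s_j-s_{j+1}$. The stages can be chained because $w_{j-1}\ge w_j/2$. Their joint probability is at least
$$\exp\Big(-C\sum_{j<J}\big(1+L^2/u_j\big)\Big)\ge e^{-C\sqrt L}.$$
So (10) has probability at least $cm^{-1/2}e^{-C\sqrt L}$, which proves the lemma. ∎

### Proof of Lemma 9

We first prescribe $O(\sqrt L)$ outcomes. During these rounds, the barrier of an idle arm 2 moves by $o(1)$ in total.

1. Side 1 loses until it switches to arm 2. The margin of side 2 is then still of order $\sqrt L$.
2. Side 1 wins until side 2 also switches to arm 2. This takes $k\asymp\sqrt L$ rounds.
3. Side 2 wins the next $\lfloor k/2\rfloor$ rounds.

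Throughout, $s\ge t^*$ and $|S^i_1|\le CL$, so $0<U^i_1\le C\sqrt{L/T}$. Since $S^*=-\beta\sqrt{n^*\lambda^*}$, formula (8) gives $G^i_2\ge S^i_2-S^*-o(1)$. Hence a side that has switched to arm 2 stays there during these steps. At the end, $S^i_2-S^*\ge c\sqrt L$ on both sides. Because $\Delta_2<1$, the prescribed outcomes have probability at least $e^{-C\sqrt L}$.

Both copies of arm 1 are now idle, and we apply the barrier argument. Let $W'$ be the simple random walk formed by the unread entries of stack $(2,2)$. If both sides have stayed on arm 2 for a further $j\le m/2$ rounds, then
$$\begin{aligned}G^i_2&\ge c\sqrt L-|W'_j|+\beta\sqrt{\lambda^*}\big(\sqrt{n^*+j}-\sqrt{n^*}\big)-C(L+j)\sqrt{L/T}\\&\ge c\big(\sqrt L+\min\{j,\sqrt{jL}\}\big)-|W'_j|.\end{aligned}$$
By the maximal inequality, the last expression is nonpositive somewhere in a given dyadic block of $j$ with probability at most $2e^{-c\sqrt L}$. There are $O(L)$ blocks. So with probability $1-o(1)$, both leads stay positive for all $j\le m/2$.

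All these rounds precede $t^*+m\le T$, so the arms $a\ge3$ have negative indices throughout. Both sides therefore play arm 2 in every one of them. ∎

## Appendix D. Proof of Lemma 1

Fix a side $i$, an arm $a\neq1$ and a number $\Delta'\in(0,\Delta_a)$. Let $\zeta_j$ be the arm's net score over the first $j$ entries of its stack against arm 1. Put $Z:=\sup_{j\ge0}(\zeta_j+\Delta'j)$. This is the supremum of a walk with bounded steps and negative drift, so $\mathbb EZ<\infty$.

Let $u\le T$ be the last round in which the arm is played, and put $n:=n^i_a(u)$. If $u<\tau$, then $n\le\min\{\tau,T\}$. Otherwise $\tau\le T$, the arm's index at $u$ is positive, and at most $\tau$ of its plays were collisions. In that case
$$\Delta'n\le2\tau+Z+1+\beta\sqrt{n\log T}\le2\tau+Z+1+\frac{\Delta'n}2+\frac{\beta^2\log T}{2\Delta'}.$$
In both cases,
$$n^i_a(T+1)\le\frac{\beta^2\log T}{\Delta'^2}+\frac{4\min\{\tau,T\}+2Z+3}{\Delta'}.$$
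We have $R_T=\frac12\sum_{i,a}\Delta_a\,n^i_a(T+1)$. Taking $\Delta'$ close to $\Delta_a$ proves the bound on $\mathbb ER_T$. It also gives $\limsup R_T/\log T\le\beta^2H$ almost surely.

For the reverse inequality, let $u$ be the last round up to $T$ in which side $i$ plays arm 1. For large $T$ we have $u\ge\kappa T\ge\tau$. Then $U^i_a(u)\le U^i_1(u)\to0$, which forces $n^i_a(u)\to\infty$. There are finitely many collisions, so the strong law gives $S^i_a(u)/n^i_a(u)\to-\Delta_a$. By (1),
$$n^i_a(u)\ge(1-o(1))\,\frac{\beta^2\log T}{\Delta_a^2}.$$
Summing over $i$ and $a$ completes the proof. ∎
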